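# Tight Bounds on the Number of Distribution Cuts for Two-Stage Distributionally Robust Mixed Binary Programs with Kantorovich Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many probability distributions are needed to certify, within a factor $\alpha$, the optimal value of a two-stage distributionally robust mixed binary program with nonnegative costs. The ambiguity set is a Kantorovich (Wasserstein) ball of radius $\epsilon$ on $N$ scenarios, the worst case is taken over programs, and $\alpha$ is bounded away from one. This number limits every algorithm that accesses the ambiguity set only through distribution separation, including those of Bansal, Huang, and Mehrotra. We determine its logarithm up to constant factors and an additive $O(\log N)$. For equally likely scenarios forming a regular $d$-dimensional set of diameter at most one, such as a grid, and for $0<\epsilon\le1$, the answer is
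$$t\log(eN/t),\qquad t=\alpha^{-(d+1)}\min\{\epsilon^{-d},\ \epsilon(N/\alpha)^{1+1/d}\}.$$
For $N^{-1/d}\le\epsilon\le 1$, the same holds, with any prescribed probability less than one, for samples from a density bounded above and below on a cube. In both settings there is a radius at which polynomially many well-chosen distributions certify the factor $N^{1/(d+2)}$, whereas the cutting surface algorithm can need $\exp(\Omega(N^{d/(d+2)}))$ distributions. In the worst case over all metrics, reference distributions, and radii, the answer is $N/\alpha^2$. For Kantorovich sets, this removes the logarithmic factor from Barvinok's bound on polyhedral approximation.

## 1. Introduction

A Kantorovich ambiguity set joins two classical models of uncertainty. At radius zero it gives a stochastic program, and at a large radius it gives a robust program. Bansal, Huang, and Mehrotra [4] solve the models in between by generating members of the ambiguity set one at a time, and they prove finite convergence. We study how far "finite" can be improved, and how the answer depends on the radius.

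Let $\Omega=\{\omega^1,\dots,\omega^N\}$, $N\ge2$, be a set of distinct scenario vectors, identified with $[N]=\{1,\dots,N\}$. For a nonempty compact set $\mathfrak F$ of distributions on $\Omega$, let
$$z(\mathfrak F):=\min_{x\in X}\Big\{c^Tx+\max_{v\in\mathfrak F}\sum_{i=1}^N v_i\mathcal Q_{\omega^i}(x)\Big\}.\tag{1}$$
Here $X$ is the set of binary solutions of a linear system, and $\mathcal Q_\omega(x)$ is the optimal value of a second-stage mixed binary program. The *two-stage distributionally robust mixed binary program* (TSDR-MBP) with ambiguity set $\mathfrak P$ asks for $z(\mathfrak P)$. We assume that

1. $X\neq\emptyset$ and all recourse values are finite,
2. $c^Tx\ge0$ and $\mathcal Q_\omega(x)\ge0$ for all $x\in X$ and $\omega\in\Omega$,
3. $\mathfrak P$ is a Kantorovich set, as defined next.

Fix a metric $(D_{ij})$ on $[N]$, a reference distribution $\mu$, and a radius $\epsilon>0$. A *plan* is a matrix $\gamma\ge0$ with
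$$\sum_i\gamma_{ij}\le\mu_j\quad(j\in[N]),\qquad \sum_{i,j}D_{ij}\gamma_{ij}\le\epsilon .$$
It sends mass $\gamma_{ij}$ from $j$ to $i$, and it is *completed* by leaving all unsent mass in place. The *Kantorovich set* $\mathfrak P$ consists of the distributions produced by completed plans. For the $\ell_1$ metric, this is the set (7) of [4]. We write
$$\sigma(q):=\max_{v\in\mathfrak P}q^Tv.\tag{2}$$
A *distribution separation oracle* returns a maximizer in (2) for a given vector $q$.

Let $\alpha\ge1$. A nonempty finite set $\mathfrak F\subseteq\mathfrak P$ is an *$\alpha$-certificate* for an instance if $z(\mathfrak F)\ge z(\mathfrak P)/\alpha$. It is an *$\alpha$-cover* if $\max_{v\in\mathfrak F}q^Tv\ge\sigma(q)/\alpha$ for every $q\ge0$. Let $K(\alpha)$ be the least integer such that every instance with ambiguity set $\mathfrak P$ has an $\alpha$-certificate of at most that size. Let $\bar K(\alpha)$ be the least size of an $\alpha$-cover. By Assumption 2, a cover is a certificate for all instances at once, so $K(\alpha)\le\bar K(\alpha)$. We prove lower bounds on $K$ and upper bounds on $\bar K$.

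### 1.1 Contributions of this paper

For supports of dimension $d$, our bounds are expressed through
$$\rho:=\max\{\epsilon,(\alpha/N)^{1/d}\},\qquad t:=\frac{\epsilon}{(\alpha\rho)^{d+1}},\qquad \Phi:=t\log\frac{eN}{t}.\tag{3}$$
Note that $t\le N/\alpha^{d+2}$, with equality at $\epsilon=(\alpha/N)^{1/d}$. Fix $\delta>0$ and let $\alpha\ge1+\delta$. The regularity conditions used below are defined in Section 1.6.

- *The whole range of radii* (Theorems 1 and 3). On a regular support with $0<\epsilon\le1$,
$$\Phi/C-C\log N\ \le\ \log K(\alpha)\ \le\ \log\bar K(\alpha)\ \le\ C\Phi+C\log N,$$
where $C$ depends only on $d$, $\delta$, and the regularity constant. If $\epsilon\ge N^{-1/d}$, the same holds on nearly regular supports. These include typical samples from a density bounded above and below on a cube (Proposition 1).
- *Worst-case distributions can be a poor choice* (Theorem 2 and Corollary 1). On the same supports, the cutting surface algorithm of [4] can need $\frac12\exp(\alpha^dt/C)$ distributions, however ties are broken. This can be $\exp(N^{\Omega(1)})$ when a cover of polynomial size exists.
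- *Arbitrary geometry* (Theorem 4). Every Kantorovich set satisfies $\log\bar K(\alpha)\le C(N/\alpha^2+\log N)$, with $C$ depending only on $\delta$. The term $N/\alpha^2$ is necessary even for equally likely scenarios on a line.

### 1.2 Significance of the bounds

Fix $\alpha>1$ and consider regular supports. The number $K(\alpha)$ is polynomial in $N$ only near the two classical models, namely when $\epsilon=O(N^{-1-1/d})$ or $\epsilon=\Omega(1)$. It rises to $e^{\Theta(N)}$ when $\epsilon$ has order $N^{-1/d}$. For $d\ge3$, this is the scale of the radius suggested by concentration of empirical measures [9, 12].

The lower bounds hold even if every restricted problem (1) is solved exactly and at no cost. Stronger parametric cuts, better branching, and better cut management therefore cannot avoid them. With polynomially many distributions, the best factor that can be guaranteed at all radii is $\Theta(N^{1/(d+2)})$ on regular supports. Over all Kantorovich sets it is $\Theta(\sqrt{N/\log N})$.

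### 1.3 Literature review of distribution cuts

Mutapcic and Boyd [14] analyze constraint generation with a worst-case oracle in robust convex optimization. Bansal et al. [4] use such an oracle over distributions and report the number of calls in their experiments. Tian and Zeng [15] develop distribution cuts for a wide range of models. Goerigk and Khosravi [10] and Aigner et al. [2] give multiplicative guarantees for the related task of scenario reduction.

Exponential oracle lower bounds are known for mixed-integer convex optimization [6], where the function is hidden from the algorithm. They are also known for robust combinatorial optimization with an oracle for the nominal problem [7]. In our setting the ambiguity set is a fixed ball around given data, and the bounds apply to the smallest certificate, however it is found. We are not aware of earlier matching bounds for this quantity.

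### 1.4 Literature review of polyhedral approximation

The closest upper bound is due to Barvinok [5]. For $2<\alpha<\sqrt N$, he shows that every symmetric convex body in $\mathbb R^N$ is approximated within a factor $\alpha$ by the convex hull of $\exp(O(N\alpha^{-2}\log\alpha))$ of its points. Applied to $\{y:|y|\le v\text{ for some }v\in\mathfrak P\}$, this gives a cover of the same size. Milo [11] recovers the bound by a greedy construction when $\alpha<\sqrt{N/\log N}$. Eisenbrand et al. [8] show that the resulting factor $O(\sqrt N)$ for polynomially many points is optimal for general symmetric bodies, and they remove the logarithm for zonotopes. The bodies arising here need not be zonotopes, since a large radius gives the cross-polytope. Factors close to $\sqrt N$ also appear in the sketching of valuations [3].

Our proofs use several known devices: Chernoff bounds, Vitali's covering argument, and weak duality for Wasserstein balls [12]. In Section 4, we replace a correlated random set by an independent one with proportional marginals, as in work on the correlation gap [1]. We then plant a signal and change measure, in the spirit of [13].

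### 1.5 Organization of this paper

Section 2 constructs the hard instances and proves the lower bounds for $d$-dimensional supports. Section 3 proves the matching upper bound and treats sampled supports. Section 4 deals with arbitrary geometry, and Section 5 concludes. Logarithms are natural, $v(S):=\sum_{i\in S}v_i$, and $C$ denotes a positive constant that may change from line to line.

### 1.6 Regular supports and examples

Let $\mu$ be uniform, let $D_{ij}\le1$ for all $i,j$, and fix $d\ge1$ and $\kappa\ge1$. Put $B(i,s):=\{j:D_{ij}\le s\}$. Scenario $i$ is *regular at scale* $s\in(0,1]$ if
$$s^d/\kappa\ \le\ \mu(B(i,s))\ \le\ 1/N+\kappa s^d.\tag{4}$$
It is *regular* if (4) holds for all $s\in(0,1]$. For $s>1$, the upper bound in (4) is automatic. The support is *regular* if all scenarios are regular. It is *nearly regular* if

- (a) at least half of the scenarios are regular,
- (b) for each $s\in(0,1]$, at most $\kappa N(Ns^d)^{-(d+3)}$ scenarios violate (4) at some scale in $[s,1]$,
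- (c) for each $s\in(0,1]$, the support can be partitioned into at most $\kappa(4/s)^d$ sets of diameter at most $s$.

A set of regular scenarios with pairwise distances greater than $s\le1$ has at most $\kappa(2/s)^d$ elements, because the balls of radius $s/2$ around them are disjoint. We call this the *packing bound*. Applied at scale $s/2$, it shows that a regular support satisfies (c) and hence is nearly regular.

**Grids.** The grid $\{1/n,2/n,\dots,1\}^d$ with metric $\|\cdot\|_1/d$ is regular with $\kappa=(3d)^d$.

**Samples.** Independent samples from a density bounded above and below on $[0,1]^d$ are typically nearly regular; see Section 3.3.

At $\epsilon=1$ the Kantorovich set is the whole simplex, so larger radii need not be considered for these supports.

## 2. Lower bounds for $d$-dimensional supports

We first relate certificates to algorithms.

**Lemma 1.** *Suppose that an algorithm learns about the ambiguity set only from members supplied at the start and from calls to the distribution separation oracle, with arbitrary query vectors. Suppose that its lower bounds are valid for every polyhedral ambiguity set. After receiving the distributions in $\mathfrak F$, it cannot report a lower bound larger than $z(\mathfrak F)$.*

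*Proof.* Every answer it received is also a correct answer for the ambiguity set $\operatorname{conv}\mathfrak F\subseteq\mathfrak P$. For that set, the optimal value is $z(\mathfrak F)$. $\square$

Such an algorithm must therefore collect an $\alpha$-certificate before it reaches $UB\le\alpha\,LB$. This applies to both the distributionally robust integer L-shaped algorithm and the cutting surface algorithm of [4].

### 2.1 Selection instances

Let $G_1,\dots,G_k\subseteq[N]$ be disjoint groups of $m$ scenarios each. A *selection* is a set consisting of one scenario from each group. In the *selection instance*, $c=0$, the set $X$ consists of the incidence vectors of selections, and
$$\mathcal Q_\omega(x):=\min\Big\{y_0\ge0:\ y_0\ge x_i+y_i-1\ (i\in[N]),\ \sum_{i=1}^Ny_i\omega^i=\omega,\ \sum_{i=1}^Ny_i=1,\ y_1,\dots,y_N\in\{0,1\}\Big\}.$$
There are $N$ first-stage variables, and the only random data are the entries of $\omega$ on the right-hand side. All data are rational if the scenarios are. Scenario $\omega^i$ forces $y_i=1$, so $\mathcal Q_{\omega^i}(x)=x_i$. Hence
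$$z(\mathfrak F)=\min_{S\text{ a selection}}\ \max_{v\in\mathfrak F}v(S).\tag{5}$$

Let $S$ be a uniformly random selection. Suppose that weights $a_i\in[0,b]$ on the union of the groups sum to at most $W$. Then, for $u>0$,
$$\Pr[a(S)\ge u]\le\Big(\frac{eW}{mu}\Big)^{u/b}.\tag{6}$$
This is the Chernoff bound. It is trivial if $mu\le W$. Otherwise it follows from $\mathbb E e^{\lambda a(S)/b}\le\exp((e^\lambda-1)W/(mb))$ with $e^\lambda=mu/W$.

### 2.2 Certificates with arbitrary distributions

**Theorem 1 (Lower Bound).** *Let the support be nearly regular, $0<\epsilon\le1$, and $\alpha\ge1$. There is a selection instance for which every $\alpha$-certificate satisfies $\log|\mathfrak F|\ge\Phi/C-C\log N$, where $C=C(d,\kappa)$.*

*Proof.* Define the constants
$$\theta=(4\kappa^2)^{-1/d},\quad C_1=4\kappa/\theta,\quad C_2=16\cdot3^d\kappa C_1,\quad C_3=2^{d+2}\kappa C_2,\quad A=(4eC_3)^2,$$
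and set
$$r=A\rho,\qquad h=\frac{\epsilon}{r^{d+1}}=\frac{t\alpha^{d+1}}{A^{d+1}},\qquad L=\frac{Nr^d}{\alpha},\qquad M=\frac r\epsilon .$$
Then $L,M\ge A$, $h=1/(Mr^d)$, and $N/h=LM\alpha$. If $h<1$, then $t\le A^{d+1}$ and $\Phi\le C\log N$, so any selection instance will do. Assume that $h\ge1$.

*Step 1: the groups.* Let $R=(C_2h)^{-1/d}$, so that $r\le R\le1$ and $NR^d\ge1$. Put
$$k=\lceil C_1h\rceil\le2C_1h,\qquad m=\Big\lceil\frac{NR^d}{2^{d+2}\kappa}\Big\rceil\ge\frac{LM\alpha}{C_3}.$$
Let $U$ initially be the set of regular scenarios. By the packing bound, $U$ is covered by at most $\kappa(2/R)^d$ balls $B(i,R)$ with $i\in U$. If $|U|\ge N/4$, one of these balls contains at least $m$ points of $U$. Make $m$ of them a group, delete $B(i,3R)$ from $U$, and repeat.

Each round deletes at most $2\kappa3^dNR^d$ points, so $k$ rounds delete at most $N/4$. We therefore obtain $k$ groups of regular scenarios. Points in different groups are more than $2R\ge2r$ apart.

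*Step 2: the optimal value.* For any selection $S$, the balls $B(i,r)$, $i\in S$, are disjoint. Since $Nr^d\ge4\kappa$,
$$\mu\big(B(i,r)\setminus B(i,\theta r)\big)\ge\frac{r^d}{\kappa}-\frac1N-\kappa\theta^dr^d\ge\frac{r^d}{2\kappa}.$$
The cost of sending all mass in these balls to their centers is thus at least
$$k\theta r^{d+1}/(2\kappa)\ge2\epsilon.\tag{7}$$
Scale this transport down until its cost is $\epsilon$. No mass travels farther than $r$, so at least $\epsilon/r$ is sent into $S$. Hence $z(\mathfrak P)\ge1/M$.

Put $u=1/(4M\alpha)$. By (5), an $\alpha$-certificate must contain, for every selection $S$, a distribution with $v(S)\ge4u$. The choice of $A$ gives
$$\frac kN<u,\qquad \frac{e}{mu}\le\frac{4eC_3}{L}\le L^{-1/2}\le e^{-1}.\tag{8}$$

*Step 3: one distribution serves few selections.* Fix $v\in\mathfrak P$. For regular $i$, let $w_i=(v_i-1/N)^+$. By (4), at least $(w_i-\kappa s^d)^+$ of the mass at $i$ has traveled farther than $s$. Therefore
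$$\sum_{i\text{ regular}}(w_i-\kappa s^d)^+\le\epsilon/s\qquad(s>0).\tag{9}$$
Let $\Lambda=\sqrt{M\alpha}$, $s_1=\epsilon/u=4\alpha r$, and $s_0=s_1/\Lambda$. Split $w=w^0+w^1+w^2$, where
$$w^0_i=\min\{w_i,\kappa s_0^d\},\qquad w^1_i=\min\{w_i,\kappa s_1^d\}-w_i^0,\qquad w^2_i=(w_i-\kappa s_1^d)^+.$$
The entries of $w^0$ sum to at most $1$. By (9), those of $w^1$ sum to at most $\Lambda u\le1/\Lambda$, and those of $w^2$ to at most $u$. Since $v(S)\le k/N+w(S)$, the inequality $v(S)\ge4u$ forces $w^0(S)\ge u$ or $w^1(S)\ge u$.

Put $\tau=u/(\kappa s_1^d)=t/(\kappa(4A)^{d+1})$. For a uniformly random selection, (6) and (8) give
$$\Pr[v(S)\ge4u]\le(\sqrt L)^{-\tau\Lambda^d}+(\sqrt L\,\Lambda)^{-\tau}\le2(LM\alpha)^{-\tau/2}.$$
The last step uses $\Lambda^d\log\sqrt L\ge\log\sqrt L+(\Lambda-1)\ge\log(\sqrt L\,\Lambda)$.

By the union bound, $|\mathfrak F|\ge\frac12(LM\alpha)^{\tau/2}$. Finally, $eN/t=eLM\alpha^{d+2}/A^{d+1}\le(LM\alpha)^{d+2}$, so $\log|\mathfrak F|\ge\Phi/C-\log2$. $\square$

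### 2.3 A stronger bound for the cutting surface algorithm

Call $v\in\mathfrak P$ a *worst-case distribution* of an instance if it solves (2) for $q=(\mathcal Q_{\omega^i}(x))_{i\in[N]}$ and some $x\in X$. The cutting surface algorithm [4, Section 3.4] starts with one member of $\mathfrak P$ and afterwards adds only worst-case distributions.

**Theorem 2 (Cutting Surface Algorithm).** *Under the assumptions of Theorem 1, and for the instance constructed there, let $\mathfrak F$ be an $\alpha$-certificate in which all members but at most one are worst-case distributions. Then $|\mathfrak F|\ge\frac12\exp(\alpha^dt/C)$, where $C=C(d,\kappa)$.*

*Proof.* We keep the notation above and note that $\alpha^dt=A^{d+1}h/\alpha$. If $h<1$, the claim holds with $C=2A^{d+1}$. Let $h\ge1$.

Let $v$ maximize $v(S')$ for a selection $S'$, and let $\gamma$ be a completed plan for $v$. We claim that $\gamma$ moves no mass farther than $r$. For $i'\in S'$, every point of $B(i',r)$ has $i'$ as its nearest point in $S'$. By (7), the mass in these balls cannot all end in $S'$. Hence there are $i'\in S'$, $j'\in B(i',r)$, and $i''\notin S'$ with $\gamma_{i''j'}>0$.

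Suppose that $\gamma_{ij}>0$ and $D_{ij}>r$. For a small $\xi>0$, keep at $j$ an amount $\xi$ of the mass sent from $j$ to $i$. Redirect to $i'$ an amount $\xi D_{ij}/r$ of the mass sent from $j'$ to $i''$. The cost does not increase, while $v(S')$ grows by at least $\xi(D_{ij}/r-1)>0$. This contradiction proves the claim.

It follows that $v_i\le\mu(B(i,r))\le2\kappa r^d$ for every regular $i$. By (6) and (8),
$$\Pr[v(S)\ge4u]\le\exp\Big(-\frac{4u}{2\kappa r^d}\Big)=\exp\Big(-\frac{h}{2\kappa\alpha}\Big).$$
By Markov's inequality, the one unrestricted member of $\mathfrak F$ serves at most a fraction $1/(4mu)\le1/2$ of the selections. The other members must serve the rest. $\square$

## 3. A matching upper bound

Throughout Sections 3.1 and 3.2, we assume the following.

**(H)** Either the support is regular and $0<\epsilon\le1$, or it is nearly regular and $N^{-1/d}\le\epsilon\le1$.

A worst-case distribution may divide the transport budget among many destinations. We show that a factor $\alpha$ can be retained by spending the budget on $O(1+t)$ destinations. We then count such distributions up to rounding.

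### 3.1 Concentrating the transport budget

Let $\alpha_0:=16(1+3^d\kappa^2)$.

**Lemma 2.** *Assume (H) and $\alpha\ge\alpha_0$. If $q\ge0$ and $q^T\mu<\sigma(q)/\alpha$, then there are $v\in\mathfrak P$ and $T\subseteq[N]$ with $|T|\le C(1+t)$ and $\sum_{i\in T}q_iv_i\ge2\sigma(q)/\alpha$. Here $C=C(d,\kappa)$.*

*Proof.* Scale $q$ so that $\sigma(q)=8\epsilon$. For $I\subseteq[N]$, let $q^I$ equal $q$ on $I$ and zero elsewhere. Mass sent from $j$ to $i$ with $D_{ij}>q_i$ earns less than it costs. With $\max\emptyset=0$, this gives
$$\sigma(q^I)\le\epsilon+\sum_j\mu_j\max\{q_i:i\in I,\ D_{ij}\le q_i\}.\tag{10}$$

Let $r_0=(16\kappa)^{-1/d}\rho$, and let $E$ be the set of scenarios that violate (4) at some scale in $[r_0,1]$. We have $|E|\le Ct$. Indeed, $E$ is empty if the support is regular or $r_0>1$. Otherwise $\epsilon\ge N^{-1/d}$, so $\epsilon/\rho\ge1/\alpha$. With $y=N\rho^d\ge\alpha$, we get
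$$t=\frac\epsilon\rho\cdot\frac{N}{y\alpha^{d+1}}\ge Ny^{-(d+3)},$$
and property (b) applies.

Split the scenarios outside $E$ into $I_0=\{i:q_i<r_0\}$ and $I_1=\{i:q_i\ge r_0\}$. We claim that $\sigma(q^{I_0})\le2\epsilon$. This is clear if $\rho=\epsilon$. Otherwise $\rho^d=\alpha/N$, and every $i\in I_0$ satisfies
$$\mu(B(i,q_i))\le\mu(B(i,r_0))\le\frac1N+\frac{\alpha}{16N}\le\frac{\alpha}{8N}.$$
Then (10) gives $\sigma(q^{I_0})\le\epsilon+\alpha q^T\mu/8<2\epsilon$. Since $\sigma$ is subadditive, one of two cases occurs.

*Case I* [$\sigma(q^E)\ge4\epsilon$]. Take $T=E$, and let $v$ be a maximizer for $q^E$.

*Case II* [$\sigma(q^{I_1})\ge2\epsilon$]. Let $\beta=\alpha/16$ and $B_i=B(i,\beta q_i)$. Scan $I_1$ in nonincreasing order of $q_i$, and keep $i$ if $B_i$ is disjoint from all balls kept earlier. Let $J$ be the set of kept indices.

If $i\in I_1$ and $D_{ij}\le q_i$, then $B_i$ meets some $B_{i'}$ with $i'\in J$ and $q_{i'}\ge q_i$. Hence $j\in B(i',3\beta q_{i'})$. Moreover, for $i\notin E$ and $s\ge r_0$, inequality (4) and $\mu(B(i,s))\ge1/N$ give
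$$\mu(B(i,3s))\le(1+3^d\kappa^2)\,\mu(B(i,s))\le\beta\,\mu(B(i,s)).$$
(For $s\ge1$, both balls have measure one.) From (10), we obtain
$$\epsilon\le\sum_{i\in J}q_i\,\mu(B(i,3\beta q_i))\le\beta\sum_{i\in J}q_i\,\mu(B_i).$$

Now send the mass of the disjoint balls $B_i$, $i\in J$, to their centers, one ball at a time. Stop when the value earned is exactly $\epsilon/\beta=2\sigma(q)/\alpha$, using the last ball fractionally. A unit of mass sent to $i$ earns $q_i$ and costs at most $\beta q_i$. The total cost is thus at most $\epsilon$, and we have a plan. Let $v$ be the distribution produced by its completion, and let $T$ be the set of centers used.

Each full ball earns at least $r_0\min\{1,\beta r_0\}^d/\kappa$. Since $\epsilon\le\rho$,
$$|T|\le1+\frac{\kappa\epsilon}{\beta r_0}+\frac{\kappa\epsilon}{(\beta r_0)^{d+1}}\le C(1+t).\qquad\square$$

### 3.2 Size of the cover

**Lemma 3.** *Let $n\in[N]$ and $0<\eta\le1$. There is a set $\mathfrak F\subseteq\mathfrak P$ of size at most $2(2/\eta)^n(eN/n)^{2n}$ with the following property. For every $v\in\mathfrak P$ and every $T$ with $|T|\le n$, some $v'\in\mathfrak F$ satisfies*

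1. *$v'_i\ge v_i-\eta/N$ for all $i\in T$,*
2. *$v'_i\ge v_i-2\eta/N$ for all $i$, provided that $|v_i-1/N|\le\eta/N$ for all $i\notin T$.*

*Proof.* Enlarge $T$ to have size $n$. The *pattern* of $(v,T)$ consists of $T$, the integers $\lfloor Nv_i/\eta\rfloor$ for $i\in T$, and one bit recording whether the proviso in part 2 holds. The integers sum to at most $N/\eta$, so the number of patterns is at most
$$2\binom Nn\binom{\lfloor N/\eta\rfloor+n}{n}\le2(2/\eta)^n(eN/n)^{2n}.$$
Keep one distribution for each pattern that occurs. $\square$

**Theorem 3 (Upper Bound).** *Assume (H), and let $\alpha\ge1+\delta$ with $\delta>0$. Then $\log\bar K(\alpha)\le C\Phi+C\log N$, where $C=C(d,\kappa,\delta)$.*

*Proof.* Let $\eta=\delta/(2+2\delta)$, so that $1-2\eta=1/(1+\delta)$. Apply Lemma 3 with $n=\min\{N,\lceil C'(1+t)\rceil\}$ for a large constant $C'$, and add $\mu$ to the resulting family. Since $\max\{1,t\}\le n\le C\max\{1,t\}$, the family has the claimed size. To check that it is a cover, fix $q\ge0$ and recall that $q^T\mu\le\sigma(q)$.

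*Case I* [$\alpha\ge\alpha_0$]. If $q^T\mu\ge\sigma(q)/\alpha$, use $\mu$. Otherwise Lemmas 2 and 3 give $v'$ with
$$q^Tv'\ge2\sigma(q)/\alpha-\eta q^T\mu\ge\sigma(q)/\alpha.$$

*Case II* [$\alpha<\alpha_0$ and $\epsilon\ge N^{-1/d}$]. Here $\epsilon^{-d}\le Ct$. By (c), partition the support into at most $Ct$ cells of diameter at most $\eta\epsilon$. Let $T$ contain one maximizer of $q$ from each cell. In an optimal completed plan, redirect all mass arriving in each cell to that cell's point of $T$. The value does not decrease, and the cost is at most $(1+\eta)\epsilon$. Dividing by $1+\eta$ gives a plan that earns at least $\sigma(q)/(1+\eta)$ on $T$. Lemma 3 then gives $q^Tv'\ge(1-2\eta)\sigma(q)$.

*Case III* [$\alpha<\alpha_0$ and $\epsilon<N^{-1/d}$]. Here the support is regular and $\epsilon N^{1+1/d}\le Ct$. By (4), distinct scenarios are at least $(\kappa N)^{-1/d}$ apart. Thus a maximizer $v$ for $q$ satisfies $\|v-\mu\|_1\le2\epsilon(\kappa N)^{1/d}$. The set $T=\{i:|v_i-1/N|>\eta/N\}$ therefore has at most $Ct$ elements. Part 2 of Lemma 3 gives $q^Tv'\ge(1-2\eta)\sigma(q)$. $\square$

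**Corollary 1.** *Let the support be nearly regular, $\alpha=N^{1/(d+2)}$, and $\epsilon=(\alpha/N)^{1/d}$. There is an $\alpha$-cover of size at most $N^C$. There is also an instance on which the cutting surface algorithm collects at least $\frac12\exp(N^{d/(d+2)}/C)$ distributions before its lower bound reaches $z(\mathfrak P)/\alpha$. Here $C=C(d,\kappa)$.*

*Proof.* We have $t=1$ and $\alpha\ge2^{1/(d+2)}$. Apply Theorems 2 and 3 and Lemma 1. $\square$

### 3.3 Sampled supports

**Proposition 1.** *Let $\omega^1,\dots,\omega^N$ be independent samples from a density on $[0,1]^d$ with values in $[1/b,b]$. Let $D_{ij}=\|\omega^i-\omega^j\|_1/d$, and let $\mu$ be uniform. For every $\zeta\in(0,1)$, there is $\kappa=\kappa(d,b,\zeta)$ such that the support is nearly regular with probability at least $1-\zeta$.*

*Proof.* Property (c) follows by cutting the cube into equal subcubes.

Let $\kappa_0=b(2d)^d$, and let $y_l=N2^{-ld}$ for $l=0,1,\dots$. Let $Y_{il}$ be the number of other samples within distance $2^{-l}$ of $\omega^i$. Given $\omega^i$, this variable is binomial with mean in $[y_l/(2\kappa_0),\kappa_0y_l]$. For $\kappa_1\ge8\kappa_0$, call $(i,l)$ *bad* if $Y_{il}>\kappa_1y_l$ or $1+Y_{il}<y_l/\kappa_1$.

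By the Markov and Chernoff inequalities, the first event has probability at most $\min\{\kappa_0y_l,\ \kappa_0/\kappa_1,\ e^{-y_l}\}$. The second requires $y_l>\kappa_1$ and has probability at most $e^{-y_l/(16\kappa_0)}$. Hence, with $C=C(d,b)$,
$$P_l:=\Pr[(i,l)\text{ is bad}]\le C\min\{y_l,\ e^{-y_l/C},\ 1/\kappa_1\}.$$
In particular, $P_l\le C\kappa_1^{-1/2}\min\{y_l,e^{-y_l/C}\}^{1/2}$. Since the $y_l$ form a geometric sequence,
$$\sum_lP_l\le C\kappa_1^{-1/2},\qquad\sum_ly_l^{d+3}P_l\le C.$$
Choose $\kappa_1$ large. By Markov's inequality, with probability at least $1-\zeta$, at least half of the scenarios belong to no bad pair and
$$\sum_{(i,l)\text{ bad}}y_l^{d+3}\le2CN/\zeta.\tag{11}$$

Let $\kappa\ge2^d\kappa_1$. If $i$ violates (4) at a scale $s'\in[s,1]$, then $(i,l)$ is bad for one of two consecutive dyadic radii enclosing $s'$. This proves (a). Such a scenario contributes at least $(Ns^d/2^d)^{d+3}$ to (11), which proves (b) once $\kappa$ is large enough. $\square$

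## 4. Kantorovich sets with arbitrary geometry

In this section, the metric, the reference distribution, and the radius $\epsilon>0$ are arbitrary.

**Theorem 4 (Arbitrary Geometry).**

1. *For every Kantorovich set and every $\alpha\ge1+\delta$ with $\delta>0$, we have $\log\bar K(\alpha)\le C(N/\alpha^2+\log N)$, where $C=C(\delta)$.*
2. *For every $N\ge2$ and $\alpha\ge1$, there is a Kantorovich set on $N$ equally likely integer points of the line with $\log K(\alpha)\ge N/(124\alpha^2)-1$.*

### 4.1 One distribution for many cost vectors

The proof of part 1 rests on the following lemma.

**Lemma 4.** *Let $\beta\ge1$, and let $\mathcal N$ be a nonempty finite set of vectors $q\ge0$ with $\sigma(q)=1$. Some $v\in\mathfrak P$ satisfies $q^Tv\ge1/(64\beta)$ for at least a fraction*
$$\varphi:=\tfrac14(64\beta)^{-3}\exp(-6400N/\beta^2)$$
*of the vectors in $\mathcal N$.*

*Proof.* For each $q\in\mathcal N$, fix a maximizer $v^q$ and put $w_i^q=q_iv_i^q$, so that $\sum_iw_i^q=1$. Let $q$ be uniform on $\mathcal N$, and let $\bar v=\mathbb Ev^q\in\mathfrak P$ and $\bar w=\mathbb Ew^q$. If $q^T\bar v\ge1/(4\beta)$ with probability at least $1/4$, take $v=\bar v$. Assume that this is not the case.

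*Step 1: labels.* Call $i$ *active* for $q$ if $v_i^q>\beta\bar v_i$ and $w_i^q>\beta\bar w_i/16$. Give an active index the label $\ell=(i,a,b)$, where the integers $a,b\ge0$ are determined by
$$s_\ell:=2^a\beta\bar v_i<v_i^q\le2s_\ell,\qquad g_\ell:=2^b\beta\bar w_i/16<w_i^q\le2g_\ell .$$
Write $i(\ell)=i$, let $\mathcal S(q)$ be the set of labels of $q$, and let $p_\ell=\Pr[\ell\in\mathcal S(q)]$. We use only the finitely many labels with $p_\ell>0$. By construction,
$$\sum_\ell p_\ell g_\ell\le1,\qquad g_\ell/s_\ell\le2q_{i(\ell)}\quad(\ell\in\mathcal S(q)).\tag{12}$$
Markov's inequality gives $p_\ell\le\min\{2^{-a},16\cdot2^{-b}\}/\beta\le16\cdot2^{-(a+b)/2}/\beta$. Therefore
$$\mathbb E\sum_{\ell\in\mathcal S(q)}p_\ell^{-1/2}=\sum_\ell p_\ell^{1/2}\le160N\beta^{-1/2}.$$

Call $q$ *good* if
$$\sum_{\ell\in\mathcal S(q)}g_\ell\ge\frac14\qquad\text{and}\qquad\sum_{\ell\in\mathcal S(q)}p_\ell^{-1/2}\le640N\beta^{-1/2}.\tag{13}$$
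The second condition fails with probability at most $1/4$. The indices with $v_i^q\le\beta\bar v_i$ have total $w^q$-weight at most $\beta q^T\bar v$, which exceeds $1/4$ with probability at most $1/4$. The other inactive indices have expected total weight at most $\sum_i\beta^{-1}\cdot\beta\bar w_i/16=1/16$. Their weight also exceeds $1/4$ with probability at most $1/4$. Outside these three events, the active indices have weight at least $1/2$, and (13) holds. Thus at least a quarter of $\mathcal N$ is good.

*Step 2: a distribution for each set of labels.* For a set $\mathcal T$ of labels, let
$$V(\mathcal T):=\max_{\gamma\ge0}\Big\{\sum_{\ell\in\mathcal T}\frac{g_\ell}{s_\ell}\sum_j\gamma_{\ell j}\ :\ \sum_j\gamma_{\ell j}\le s_\ell\ \ (\ell\in\mathcal T),\ \ \sum_{\ell\in\mathcal T}\gamma_{\ell j}\le\mu_j\ \ (j\in[N]),\ \ \sum_{\ell\in\mathcal T}\sum_jD_{i(\ell)j}\gamma_{\ell j}\le\epsilon\Big\}.$$
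Fix an optimal solution $\gamma^{\mathcal T}$. Sending $\gamma^{\mathcal T}_{\ell j}$ from $j$ to $i(\ell)$ defines a plan, whose completion produces some $v^{\mathcal T}\in\mathfrak P$.

Let $\mathcal R$ contain each label independently with probability $\nu_\ell=p_\ell/16$. By (12),
$$\mathbb EV(\mathcal R)\le\sum_\ell\nu_\ell g_\ell\le1/16.$$
We will show that $\Pr[q^Tv^{\mathcal R}\ge1/(64\beta)]\ge4\varphi$ for every fixed good $q$. Averaging over the good vectors then proves the lemma.

*Step 3: planting.* Fix a good $q$ and put $\pi=1/\beta$. Let $\mathcal H$ contain each label of $\mathcal S(q)$ with probability $\pi$, independently of the other labels and of $\mathcal R$. Put $\mathcal T=\mathcal R\cup\mathcal H$.

The restriction of $\gamma^{\mathcal T}$ to $\mathcal R$ is feasible for $V(\mathcal R)$. The labels in $\mathcal T\setminus\mathcal R\subseteq\mathcal S(q)$ therefore earn at least $V(\mathcal T)-V(\mathcal R)$. By (12),
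$$2q^Tv^{\mathcal T}\ge V(\mathcal T)-V(\mathcal R).\tag{14}$$

Take a completed plan for $v^q$. For each $\ell\in\mathcal S(q)$, scale its row $i(\ell)$ down to total mass $s_\ell$, and call the result $(\hat\gamma_{\ell j})_j$. Distinct labels of $\mathcal S(q)$ use distinct rows. Let $\xi_j$ be the fraction of $\mu_j$ used by the rows $\hat\gamma_{\ell\cdot}$ with $\ell\in\mathcal H$, taking $\xi_j=0$ if $\mu_j=0$. Let $\xi_0$ be the fraction of the budget $\epsilon$ used by these rows. All these fractions lie in $[0,1]$ and have mean at most $\pi$.

A feasible solution for $V(\mathcal T)$ is
$$\gamma_{\ell j}=\begin{cases}\hat\gamma_{\ell j},&\ell\in\mathcal H,\\(1-\xi_0)(1-\xi_j)\gamma^{\mathcal R}_{\ell j},&\ell\in\mathcal R\setminus\mathcal H.\end{cases}$$
Each entry of $\gamma^{\mathcal R}$ is retained with the factor
$$(1-\mathbf 1_{\ell\in\mathcal H})(1-\xi_0)(1-\xi_j)\ge1-\mathbf 1_{\ell\in\mathcal H}-\xi_0-\xi_j,$$
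whose mean given $\mathcal R$ is at least $1-3\pi$. By (13),
$$\mathbb E[V(\mathcal T)-V(\mathcal R)]\ge\frac\pi4-3\pi\,\mathbb EV(\mathcal R)\ge\frac\pi{16}.$$
Now (14) gives $\mathbb E\,q^Tv^{\mathcal T}\ge\pi/32$. Since $0\le q^Tv^{\mathcal T}\le1$,
$$\Pr[q^Tv^{\mathcal T}\ge\pi/64]\ge\pi/64.\tag{15}$$

*Step 4: change of measure.* The likelihood ratio of the law of $\mathcal T$ with respect to that of $\mathcal R$ is $\mathcal L=\prod_{\ell\in\mathcal S(q)}(1+Z_\ell)$. Here $Z_\ell=\pi(1-\nu_\ell)/\nu_\ell$ if $\ell$ is present, and $Z_\ell=-\pi$ otherwise. Under the law of $\mathcal R$, the $Z_\ell$ are independent with mean zero, and
$$\mathbb E|Z_\ell|^{3/2}\le\pi^{3/2}(\nu_\ell^{-1/2}+1)\le5\pi^{3/2}p_\ell^{-1/2}.$$
For $Z\ge-1$ we have $(1+Z)^{3/2}\le1+\frac32Z+|Z|^{3/2}$, as is seen by differentiating on each side of zero. Together with (13), this yields $\mathbb E\mathcal L^{3/2}\le\exp(3200N/\beta^2)$. By (15) and Hölder's inequality,
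$$\frac\pi{64}\le\big(\mathbb E\mathcal L^{3/2}\big)^{2/3}\Pr[q^Tv^{\mathcal R}\ge\pi/64]^{1/3}.$$
The last probability is therefore at least $4\varphi$. $\square$

### 4.2 Proof of Theorem 4

*Part 1.* Since $\epsilon>0$, every scenario has positive mass in some member of $\mathfrak P$. Thus $\|y\|:=\sigma(|y|)$ is a norm, and $|y^Tv|\le\|y\|$ for all $v\in\mathfrak P$. By the usual volume argument, $\{q\ge0:\|q\|=1\}$ contains an $\eta$-net of at most $(3/\eta)^N$ points for each $\eta\in(0,1]$.

If $\alpha\le128$, take $\eta=\delta/(1+\delta)$ and one maximizer for each net point. This is a $(1+\delta)$-cover, and its size is at most $\exp(CN/\alpha^2)$.

If $128<\alpha\le128\sqrt N$, take $\eta=1/\alpha$ and $\beta=\alpha/128$. Apply Lemma 4 repeatedly to the net points not yet served. After at most $1+\varphi^{-1}N\log(3\alpha)$ rounds, every net point has value at least $2/\alpha$ under some chosen distribution. Every $q\ge0$ with $\sigma(q)=1$ then has value at least $1/\alpha$. The logarithm of the number of rounds is at most $C(N/\alpha^2+\log N)$.

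For larger $\alpha$, use the cover constructed for $128\sqrt N$.

*Part 2.* Let $m=\lceil4e^2\alpha\rceil\le31\alpha$. If $m>N$, the claim is trivial. Otherwise form $k=\lfloor N/m\rfloor$ blocks of $m$ consecutive integers, and one further block for any remaining scenarios. Place the blocks at mutual distance at least $4\alpha m$, and let $\epsilon=m$. Consider the selection instance whose groups are the $k$ full blocks.

Moving the mass of every group to its selected point costs at most $\epsilon$. Hence $z(\mathfrak P)\ge km/N\ge1/2$.

In any completed plan, the total mass moved between blocks is at most $1/(4\alpha)$. Let $a_i\le m/N$ be the mass that $i$ receives from its own block. The inequality $v(S)\ge1/(2\alpha)$ forces $a(S)\ge1/(4\alpha)$. By (6), this holds for at most a fraction
$$(4e\alpha/m)^{N/(4\alpha m)}\le\exp(-N/(124\alpha^2))$$
of the selections. The claim follows from (5). $\square$

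## 5. Concluding remarks

We determined the logarithm of the worst-case number of distributions needed to certify a TSDR-MBP with nonnegative costs within a factor $\alpha\ge1+\delta$, up to constant factors and an additive $O(\log N)$. The results cover every radius on regular supports, every radius at least $N^{-1/d}$ on nearly regular supports, and the worst case over all Kantorovich sets. In particular, the finite convergence of the mixed binary algorithms in [4] cannot be strengthened to polynomial convergence, even for a fixed approximation factor and scenarios on a grid. Corollary 1 shows where improvement is possible: distributions that concentrate the transport budget can give much smaller certificates than worst-case distributions.

The results have three limitations. The lower bounds concern methods that access the ambiguity set through its members, and do not apply to reformulations that dualize the transport problem. They use integer recourse, and we make no claim for recourse functions that are convex in the scenario vector. The upper bounds concern the size of a cover, and not the time needed to construct it or to solve the resulting problem (1).
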